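\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Nbf}{\mathbf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{On the Fading Gaussian and Layered Packet Erasure Broadcast Channels with Feedback: Equivalence to Within Two Bits per User, and a Capacity Beyond Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real scalar fading Gaussian Broadcast Channel (BC) with private messages, independent noises, memoryless fading known at all receivers, and Channel Output Feedback (COF). For any number of users and any joint fading law, its capacity region is shown to be within $1.78$ bits per user of the capacity region of the corresponding Layered Packet Erasure BC (LPE-BC) with COF. The proof transfers arbitrary codes between the two channels, so neither region needs to be known. The symmetric capacity is then found exactly for a family of LPE-BCs with three users and three layers, in which one user is the strongest with probability $0<\epsilon\le1/300$. For packets of any number of bits it is $4/5$ packets per slot, which meets the outer bound of Li, Tuninetti and Devroye. The code is explicit and nonlinear, and a new converse shows that no linear network code exceeds $(4-\epsilon)/(5-\epsilon)$. Explicit constant-gap results follow for the corresponding Gaussian channels, and for exchangeable on-off fading with any number of users.
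\end{abstract}

\section{Introduction}
\label{sec:intro}
A wireless downlink is commonly modeled by the fading Gaussian Broadcast Channel (BC), in which user $k$ observes $Y_k=h_kX+Z_k$. When the fading is fast, the base station learns the gains $h_k$ only after it has transmitted. The capacity region with such feedback is unknown, and this is so even without fading~\cite{Ozarow}. Constant-gap approximations exist in special settings, such as the two-user multi-antenna channel of~\cite{Vahid}.

For the channel without feedback, Tse and Yates~\cite{TseYates} introduced the Layered Packet Erasure BC (LPE-BC). Its input is a stack of packets, and each user receives a random number of packets from the top of the stack. They solved this model for two users and used the solution as a guide to Gaussian bounds that differ by about 6 bits.

Li, Tuninetti and Devroye~\cite{LTD} began the same program with Channel Output Feedback (COF). They gave an outer bound for the LPE-BC with any number of users, and two-user schemes based on linear network coding across users and layers. Among the questions they left open are the case of more than two users and, as the final goal, schemes for the Gaussian channel.

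Linear network coding is optimal for the single-layer erasure BC with COF with two users~\cite{GT}, with three users, and with any number of statistically symmetric users~\cite{Wang,GGT}. Wang and Han~\cite{WangHan} proved it optimal for two users and several parallel inputs. It also suffices for three-user linear computation broadcast~\cite{YaoJafar}, although not for general networks~\cite{DFZ} or general index coding~\cite{ESG}.

\paragraph*{Contributions}
\begin{enumerate}
\item We reduce the constant-gap Gaussian problem with COF to the layered problem, for every number of users (Theorem~\ref{thm:gap}). The channel is real and scalar, the noises are independent, and the fading is memoryless with an arbitrary joint law. Every LPE-BC code gives a Gaussian code that loses at most $1.42$ bits per user. Every Gaussian code gives an LPE-BC code that loses at most $1.78$ bits per user. Both schemes and converses therefore carry over.
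\item We find the symmetric capacity of a family of three-user, three-layer LPE-BCs (Theorem~\ref{thm:ach}). It meets the outer bound of~\cite{LTD}, but no linear code attains it, whatever the field, packet length or blocklength (Theorem~\ref{thm:lin}). Linear codes also fall short of capacity on some LPE-BCs with independent users (Corollary~\ref{cor:indep}).
\end{enumerate}
We do not determine the capacity region of the general three-user LPE-BC.

The first result combines known tools. Constant-gap comparisons with deterministic models appear in~\cite{ADT,AnandKumar}, channel emulation in~\cite{KEM}, and the effect of removing a link in~\cite{JEH}. Carrying information about one block in the next, with backward decoding, is used for BCs with feedback in~\cite{SW}. We also use dithered quantization~\cite{ZF}, with a random step size that makes the error Gaussian as in~\cite{AT}. The first phase of our nonlinear code is a three-user form of the premixing operation of~\cite{KuoWang}.

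\paragraph*{Paper Organization}
Section~\ref{sec:model} defines the two channels. Section~\ref{sec:gap} proves their equivalence. Section~\ref{sec:three} treats the three-user LPE-BC. Section~\ref{sec:ex} gives Gaussian examples, and Section~\ref{sec:concl} concludes.

\section{System Model and Known Results}
\label{sec:model}
One transmitter sends independent uniform messages $W_1,\ldots,W_\Ksf$ to $\Ksf$ users in $n$ slots. A rate vector is achievable if the probability that some user errs can be made to vanish. The capacity region is the closure of the set of achievable vectors. The \emph{symmetric capacity} is the largest $R$ for which $(R,\ldots,R)$ lies in this region. Logarithms are to base 2.

\paragraph*{Gaussian BC}
User $k$ observes the real output $Y_{k,t}=h_{k,t}X_t+Z_{k,t}$. The noises are standard Gaussian and independent across users and slots. The vectors $\mathbf h_t=(h_{1,t},\ldots,h_{\Ksf,t})$ are i.i.d.\ over time and independent of the noises, with an arbitrary joint law across users. With COF, $X_t$ is a function of the messages and of all past gains and outputs. It must satisfy $\sum_t\E[X_t^2]\le n$. Every user knows $\mathbf h^n$ when it decodes.

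\paragraph*{LPE-BC}
In each slot the transmitter sends packets $X_1,\ldots,X_\Qsf$, and user $k$ receives the first $N_k$ of them. The states $\Nbf=(N_1,\ldots,N_\Ksf)$ are i.i.d.\ over time. With COF, the packets in slot $t$ depend on the messages and on $\Nbf^{t-1}$. Every user knows $\Nbf^n$ when it decodes. Rates are in packets per slot.

A code is \emph{linear} if packets lie in $\F^m$ for a finite field $\F$, messages are vectors over $\F$, and every packet is a linear function of the messages. The coefficients may depend on the past states in any way, and the decoders are unrestricted. This covers inter-user and inter-layer linear network coding, with arbitrary splitting of packets.

\begin{theorem}[COF: outer bound from~\cite{LTD}]
\label{thm:outer}
For all $\omega\in\mathbb R_+^\Ksf$ and all permutations $\pi$ of the users, every achievable rate vector of the LPE-BC with COF satisfies
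\begin{equation}
\sum_{k}\omega_kR_k\le\sum_{q=1}^{\Qsf}\max_{k}\ \omega_{\pi(k)}\Pr\big[\max(N_{\pi(k)},\ldots,N_{\pi(\Ksf)})\ge q\big].
\end{equation}
\end{theorem}

\section{Equivalence of the Gaussian BC and the LPE-BC with COF}
\label{sec:gap}
To a Gaussian BC we associate the LPE-BC with one-bit packets and
\begin{equation}
N_k:=\Big\lceil\tfrac12\log(1+h_k^2)\Big\rceil,\qquad\text{so that}\qquad 1+h_k^2\le4^{N_k}<4(1+h_k^2).
\label{eq:N}
\end{equation}
If the fading is unbounded we take $\Qsf=\infty$. Let $\mathcal C_{\rm G}$ and $\mathcal C_{\rm L}$ be the two capacity regions with COF, and let $\theta_k:=\Pr[h_k\ne0]$.

\begin{theorem}[COF: constant gap for any number of users]
\label{thm:gap}
For every $\Ksf$ and every joint fading law,
\begin{subequations}
\begin{align}
(R_k)_k\in\mathcal C_{\rm L}&\ \Longrightarrow\ \big([R_k-1.42\,\theta_k]^+\big)_k\in\mathcal C_{\rm G},\label{eq:LtoG}\\
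(R_k)_k\in\mathcal C_{\rm G}&\ \Longrightarrow\ \big([R_k-1.78\,\theta_k]^+\big)_k\in\mathcal C_{\rm L}.\label{eq:GtoL}
\end{align}
\end{subequations}
The Gaussian code in~\eqref{eq:LtoG} needs feedback of the integers $N_k$ only.
\end{theorem}

We will run a code designed for one channel over the other. Each user then lacks a bounded number of bits per slot. Feedback lets the transmitter compute those bits and place them in that user's next message.

Formally, a channel $\mathsf B$ \emph{emulates} a channel $\mathsf A$ with \emph{deficits} $\delta_k$ if every length-$n$ code for $\mathsf A$ can be run over $n$ slots of $\mathsf B$ in the following sense. The run may use common randomness $\Theta$, and it respects the power constraint of $\mathsf B$, if there is one. Let $O_k^{\mathsf B}$ denote the outputs and states that user $k$ observes on $\mathsf B$. There must be discrete variables $J_k$, known to the transmitter after slot $n$, such that:
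\begin{itemize}
\item some functions $O_k^{\mathsf A}$ of $(J_k,O_k^{\mathsf B},\Theta)$ have the same joint law with the messages as the users' observations on $\mathsf A$;
\item $H(J_k\mid O_k^{\mathsf B},\Theta)\le n\delta_k$.
\end{itemize}

\begin{lemma}[cost of emulation]
\label{lem:emul}
Let $\mathsf B$ emulate $\mathsf A$ with deficits $\delta_k$, and let $(R_k)_k$, in bits, be achievable on $\mathsf A$. Suppose that every user with $R_k>\delta_k$ has positive single-user capacity on $\mathsf B$. Then $([R_k-\delta_k]^+)_k$ is in the capacity region of $\mathsf B$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$ and a code for $\mathsf A$ with rates $R_k$, length $n\ge1/\eta$ and error probability at most $\eta$. Users with $R_k\le\delta_k$ are given random dummy messages and do not decode.

A \emph{superblock} consists of $L$ emulated runs of this code. The $L$ messages of user $k$ form a word of an outer code that corrects $2\eta L$ symbol errors. By the Gilbert--Varshamov bound, this word can carry $L((1-4\eta)nR_k-1)$ bits. Each symbol is shifted by an independent uniform key from the common randomness. The runs are therefore i.i.d., whatever the outer words are.

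Let $L\to\infty$. With probability tending to one, the decoders for $\mathsf A$, applied to $O_k^{\mathsf A}$, fail in at most $2\eta L$ runs. Also, by Slepian--Wolf random binning, a bin index of $L(n\delta_k+1)$ bits lets user $k$ recover its $L$ values of $J_k$ with probability tending to one. So user $k$ can decode a superblock once it has the bin index of that superblock.

Send $B$ superblocks, and include each bin index in the same user's outer word in the next superblock. Send the last bin indices with single-user codes, which takes $O(Ln)$ slots. The users decode backward. For fixed $B$ the error probability $P_e$ vanishes as $L\to\infty$. As $B\to\infty$ and $\eta\to0$, the rate of each decoding user tends to $R_k-\delta_k$.

It remains to fix the common randomness. Its values with conditional error probability at most $\sqrt{P_e}$ have probability at least $1-\sqrt{P_e}$. One of them has conditional power at most $1/(1-\sqrt{P_e})$. Fix that value, and restore the power constraint with a vanishing fraction of silent slots.
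\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
User $k$ has positive capacity on either channel exactly when $\theta_k>0$. By Lemma~\ref{lem:emul}, it suffices to give two emulations. We describe one slot of each, since the conditional entropy of a block is at most the sum over its slots. Differential entropy is written $\mathsf h(\cdot)$.

\emph{The Gaussian BC emulates the LPE-BC.}
Pad the layers with zeros to an infinite sequence and add, modulo 2, fair bits from the common randomness. Read the result as the binary expansion of $x\in[0,1]$, and send $X=\sqrt{12}\,(x-\frac12)$. This input is uniform, has unit power, and is independent of the current gains.

Let $D_k$ be the first $N_k$ digits of $x$. The transmitter knows $D_k$ once $N_k$ is fed back, and $D_k$ with the common bits gives the LPE-BC output. We take $J_k=D_k$. Fix $\mathbf h$. If $h_k=0$, then $D_k$ is empty. Otherwise,
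\[
H(D_k\mid Y_k)=N_k-\mathsf h(Y_k)+\mathsf h(Y_k\mid D_k).
\]
The entropy power inequality gives $\mathsf h(Y_k)\ge\frac12\log(12h_k^2+2\pi e)$. Given $D_k$, the input has variance $4^{-N_k}$, so $\mathsf h(Y_k\mid D_k)\le\frac12\log(2\pi e(1+h_k^24^{-N_k}))$. By~\eqref{eq:N},
\[
H(D_k\mid Y_k)\le\frac12\log\frac{4^{N_k}+h_k^2}{1+\frac{6}{\pi e}h_k^2}
\le\frac12\log\frac{4+5h_k^2}{1+\frac{6}{\pi e}h_k^2}\le\frac12\log\frac{5\pi e}{6}<1.42 .
\]
Averaging over $\mathbf h$ proves~\eqref{eq:LtoG}.

\emph{The LPE-BC emulates the Gaussian BC.}
We use an identity for dithered quantizers~\cite{ZF}. Let $U$ be uniform on $[0,1)$ and $E$ uniform on $[-\Delta/2,\Delta/2]$, each independent of $(T,C)$. Then
\begin{equation}
H\big(\lfloor T/\Delta+U\rfloor\,\big|\,U,C\big)=\mathsf h(T+E\mid C)-\log\Delta .
\label{eq:ZF}
\end{equation}
Indeed, given $C$ and $U=u$, the probability of the value $j$ is $\Delta$ times the density of $T+E$ at $\Delta(j+\frac12-u)$.

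In each slot the common randomness supplies the following independent variables:
\begin{itemize}
\item a seed with which all parties draw $\mathbf h$ from its conditional law given $\Nbf$;
\item variables $U,U_1,\ldots,U_\Ksf$, uniform on $[0,1)$;
\item steps $\Delta_1,\ldots,\Delta_\Ksf$, each twice the length of a standard Gaussian vector in $\mathbb R^3$.
\end{itemize}
A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform. Hence a variable that is uniform on $[-\Delta_k/2,\Delta_k/2]$ given $\Delta_k$ is standard Gaussian. With $\psi$ the digamma function, $\E\log\Delta_k=\frac32+\psi(\frac32)/(2\ln2)>1.526$.

Let $X$ be the symbol produced by the Gaussian encoder. It is independent of the current state and of the variables above. Write $X/\sqrt{12}+U=M+x$ with $M\in\mathbb Z$ and $x\in[0,1)$, and send the binary digits of $x$ on the layers. User $k$ receives the first $N_k$ digits, again called $D_k$. After the slot the transmitter knows $\mathbf h$ and computes
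\[
J_k=\lfloor h_kX/\Delta_k+U_k\rfloor,\qquad Y_k=\Delta_k\big(J_k+\tfrac12-U_k\big).
\]
Given the messages, the past, $\mathbf h$ and the steps, the errors $Z_k=Y_k-h_kX$ are independent and uniform on $[-\Delta_k/2,\Delta_k/2]$. They are therefore independent standard Gaussians, independent of the messages, the past and $\mathbf h$. The transmitter gives $\mathbf h$ and the $Y_k$ to the Gaussian encoder as its feedback. This reproduces the law of the Gaussian BC exactly.

To bound the deficit, fix $\mathbf h$. If $h_k=0$, then $J_k=0$. Otherwise,
\[
H(J_k\mid D_k,U,U_k,\Delta_k)\le H(M\mid U)+H(J_k\mid M,D_k,U,U_k,\Delta_k).
\]
By~\eqref{eq:ZF}, $H(M\mid U)\le\frac12\log\big(2\pi e(\E[X^2]+1)/12\big)$. By concavity and the power constraint, the average of this term over the slots is at most $\frac12\log(\pi e/3)<0.755$.

The variables $(M,D_k,U)$ locate $X$ in an interval of length $\sqrt{12}\,2^{-N_k}$. Let $\hat X$ be its midpoint. Since $x$ is uniform, $\E[(X-\hat X)^2]=4^{-N_k}$. Apply~\eqref{eq:ZF} with $T=h_kX$ and $C=(M,D_k,U)$, and use $h_k^24^{-N_k}\le1$. The second term is then at most
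\[
\mathsf h\big(h_k(X-\hat X)+Z_k\big)-\E\log\Delta_k\le\tfrac12\log(4\pi e)-1.526<1.022 .
\]
The deficit is at most $(0.755+1.022)\theta_k$, which proves~\eqref{eq:GtoL}.
\end{IEEEproof}

Applying~\eqref{eq:GtoL} and then~\eqref{eq:LtoG} shows that feeding back all gains and outputs is worth at most $3.2$ bits per user more than feeding back $\Nbf$ alone. The assumption on the noises cannot simply be dropped, because with fully correlated noises feedback can double the pre-log~\cite{GLSW}.

\section{Capacity of a Three-User LPE-BC with COF}
\label{sec:three}
Theorem~\ref{thm:gap} directs attention to the LPE-BC with more than two users. We study the channel with $\Ksf=\Qsf=3$ and
\begin{equation}
\Nbf=\begin{cases}(2,1,1)&\text{with probability }\epsilon,\\
(1,3,1)&\text{with probability }p,\\
(1,1,3)&\text{with probability }p,\end{cases}\qquad p:=\frac{1-\epsilon}{2}.
\label{eq:chan}
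\end{equation}
Layer~1 reaches all users, layer~2 reaches exactly one user, and layer~3 never reaches user~1.

\paragraph*{Outer Bounds}
Theorem~\ref{thm:outer} with $\pi=(3,1,2)$ and $\omega=(1,1,\frac12)$ gives, for every code,
\begin{equation}
R_1+R_2+\tfrac12R_3\le1+(p+\epsilon)+p=2 .
\label{eq:outer}
\end{equation}
So the symmetric capacity is at most $4/5$. Linear codes obey a further constraint.

\begin{theorem}[COF: new outer bound for linear codes]
\label{thm:lin}
On the channel~\eqref{eq:chan}, for any finite field and any packet length, the rates achievable by linear codes satisfy
\begin{equation}
(2-\epsilon)R_1+\tfrac32(R_2+R_3)\le4-\epsilon .
\end{equation}
In particular, their symmetric rate is at most $(4-\epsilon)/(5-\epsilon)$, which is less than $4/5$ when $\epsilon>0$.
\end{theorem}
\begin{IEEEproof}
Regard $W_k$ as a linear map on the space of message triples. At any time, let $\U_k$ be the common kernel of all packets received so far by user $k$. Put $\Z_k=\U_k\cap\ker W_k$ and $\Z_{1k}=\Z_1\cap\Z_k$. For subspaces $\mathcal A,\mathcal B,\mathcal C$, let
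\[
\Rel(\mathcal A,\mathcal B,\mathcal C)=\{(w_1,w_2,w_3)\in\mathcal A\times\mathcal B\times\mathcal C:\ w_1+w_2+w_3=0\}.
\]
We use $\mathcal R=\Rel(\Z_1,\Z_2,\Z_3)$, the larger space $\mathcal R^+=\Rel(\U_1,\Z_2,\Z_3)$, and the smaller space $\mathcal R^-=\Rel(\Z_1,\U_1\cap\Z_2,\U_1\cap\Z_3)$. Define
\begin{align*}
\Phi_1&=\dim\mathcal R^+-\dim\mathcal R, &
\Phi_2&=\dim\mathcal R^--\dim\Z_{12}-\dim\Z_{13},\\
d_k&=\dim\U_k-\dim\Z_k, &
A&=\dim(\U_2\cap\Z_{13})+\dim(\U_3\cap\Z_{12}),
\end{align*}
and the potential $\Psi=\Phi_1+2p\,\Phi_2+d_2+d_3+\frac12A$.

\emph{Initial and final values.}
By rank--nullity, $\Phi_1$ is the rank of the map $(w_1,w_2,w_3)\mapsto W_1(w_1)$ on $\mathcal R^+$. Likewise $\Phi_2$ is the rank of $(w_1,w_2,w_3)\mapsto W_1(w_2)$ on $\mathcal R^-$. So both are nonincreasing in time and lie in $[0,d_1]$. Both start at $nmR_1$: use $(w,-w,0)$ and $(0,w,-w)$ with $w\in\ker W_2\cap\ker W_3$. The term $A$ starts at $nm(R_2+R_3)$ and never exceeds $d_2+d_3$. Thus $\Psi$ starts at
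\[
nm\big[(2-\epsilon)R_1+\tfrac32(R_2+R_3)\big].
\]
If a state sequence ends with $d_k>0$, then user $k$ errs with conditional probability at least $1/2$. For codes with vanishing error probability, the final value of $\E\Psi$ is therefore $o(n)$. It remains to show that $\E\Psi$ falls by at most $(4-\epsilon)m$ per slot.

\emph{One delivery.}
Consider a packet $X$, viewed as a linear map into $\F^m$. Let $x_k$ and $x_{1k}$ be its ranks on $\Z_k$ and $\Z_{1k}$. Let $\rho_k$ be the rank of $Xw_k$ on $\mathcal R$, and let $\rho$ be the rank of $(Xw_1,Xw_2,Xw_3)$ on $\mathcal R$. Any two of the $w_k$ determine the third, and $\mathcal R$ contains $(w,-w,0)$ for $w\in\Z_{12}$ and $(w,0,-w)$ for $w\in\Z_{13}$. Hence
\begin{equation}
2\rho\le2\rho_1+\rho_2+\rho_3,\qquad 2\rho_1\ge x_{12}+x_{13}.
\label{eq:rho}
\end{equation}
When $X$ is delivered, $\Phi_1$ and $\Phi_2$ fall by at most the following amounts:
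\[
\begin{array}{c|c|c}
\text{receivers}&\Phi_1&\Phi_2\\\hline
\{1\}&m-\rho_1&\rho-x_{12}-x_{13}\\
\{k\},\ k=2,3&x_k-\rho_k&\rho_k-x_{1k}\\
\{1,2,3\}&x_2+x_3-\rho&\rho-x_{12}-x_{13}
\end{array}
\]
To see this, note that a linear constraint lowers the dimension of a space by its rank on that space. In the three rows, $\mathcal R$ loses exactly $\rho_1$, $\rho_k$, $\rho$, while $\mathcal R^+$ loses at most $m$, $x_k$, $x_2+x_3$. The space $\mathcal R^-\subseteq\mathcal R$ loses at most $\rho$, $\rho_k$, $\rho$. The space $\Z_{1k}$ loses exactly $x_{1k}$ if user $1$ or user $k$ receives.

Also, $d_k$ falls by at most $m-x_k$ if user $k$ receives, and is otherwise unchanged. The term $A$ falls by at most $x_{12}+x_{13}$.

\emph{One slot.}
Condition on the past, which fixes the three packets, and deliver them in order.

Layer~1 goes to all users. Since $2p\le1$ and $\Phi_2$ is nonincreasing, $\Psi$ falls by at most
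\[
(x_2+x_3-x_{12}-x_{13})+(2m-x_2-x_3)+\tfrac12(x_{12}+x_{13})\le2m .
\]

The ranks for layer~2 are computed after this delivery, so they do not depend on the current state. Averaging over the receiver and using $1-2p=\epsilon$, the expected fall is at most
\[
m+\big(\tfrac12-2p(p+\epsilon)\big)(x_{12}+x_{13})+\epsilon\big[2p\rho-p(\rho_2+\rho_3)-\rho_1\big].
\]
The coefficient of $x_{12}+x_{13}$ equals $\epsilon^2/2$. By~\eqref{eq:rho}, the bracket is at most $-\epsilon\rho_1\le-\frac\epsilon2(x_{12}+x_{13})$. So the expected fall is at most $m$.

For layer~3, let $x'_{1k}$ be the rank of $X_3$ on $\Z_{1k}\cap\ker X_2$, with $\Z_{1k}$ taken after the first delivery. If user $k\in\{2,3\}$ receives $X_3$, it has already received $X_2$. The terms of $\Psi$ other than $A$ then fall by at most $(x_k-x'_{1k})+(m-x_k)=m-x'_{1k}$. Both spaces in $A$ already lie in $\ker X_2$, so $A$ falls by at most $x'_{12}+x'_{13}$. Each value of $k$ has probability $p$, so the expected fall of $\Psi$ is at most $2pm$.

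The three layers together give $2m+m+2pm=(4-\epsilon)m$.
\end{IEEEproof}

\paragraph*{Inner Bound}
We now attain~\eqref{eq:outer} at equal rates.

\begin{theorem}[COF: symmetric capacity]
\label{thm:ach}
Let $0<\epsilon\le1/300$ and let packets consist of $m\ge1$ bits. The symmetric capacity of the channel~\eqref{eq:chan} with COF is $4/5$ packets per slot.
\end{theorem}
\begin{IEEEproof}
We may take $m=1$, since one copy of the code can be run on each bit position. Sums of bits are over $\F_2$. Fix $R\in(0.79,0.8)$. A \emph{batch} has $T=\lfloor Rn\rfloor$ bits for each user. It passes through four phases in four consecutive blocks of $n$ slots:
\begin{itemize}
\item Phase1 uses layer~3 in the first $\lceil T/(2p)+n^{2/3}\rceil$ slots of its block;
\item Phase2 uses layer~2;
\item Phase3 uses layer~3 in the slots not reserved for Phase1;
\item Phase4 uses layer~1.
\end{itemize}
These resources are disjoint, so a new batch can start in every block. It suffices to show that one batch is decoded with probability tending to one.

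A \emph{triple} is a vector $(a,b,c)\in\F_2^3$ with $a+b+c=0$. Its components belong to users $1$, $2$ and $3$, in that order. A sum of triples is a triple.

\emph{Phase1: creating triples.}
Take one new message bit $w_k$ for each user, and repeat $w_1+w_2+w_3$ until it is received. If user~2 receives it, form the triple $(w_1,w_1+w_3,w_3)$. If user~3 receives it, form $(w_1,w_2,w_1+w_2)$. In both cases, a user who learns its own component obtains its message bit. This phase creates $T$ triples.

\emph{Phase2: nonlinear transmission.}
Let $I=\F_2^5$, and fix a list of its $31$ nonzero elements. Triples are taken in \emph{cells} of $38$. A cell consists of:
\begin{itemize}
\item $32$ \emph{data} triples $(a_v,b_v,c_v)$, indexed by $v\in I$;
\item $5$ \emph{pointer} triples, whose third components form a vector $i\in I$;
\item one \emph{switch} triple, whose third component is called $s$.
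\end{itemize}
Define $y_v=c_v+\ind{i=v}$.

The phase is a sequence of \emph{runs}, one for each cell. A run also involves the next cell, whose quantities carry a prime. The data triples of the next cell will be adjusted when the run ends. We write $\tilde y'_u$ and $y'_u$ for the values before and after that adjustment. Two indices $j$ and $u$ start at the head of the list, and in each slot the transmitter sends
\begin{equation}
X=a_{i+j}+s+y_j+\tilde y'_u .
\label{eq:X}
\end{equation}
This is nonlinear because the pointer $i$ depends on the messages. If user~2 receives, $u$ advances along the list. If user~3 receives, $j$ advances. The run ends when user~1 receives, when an index exhausts the list, or when the block ends.

Suppose that the run ends because user~1 receives, with $j=j^*$. The pointer triple at the first nonzero coordinate of $j^*$ is called \emph{frozen} and is written $\mathbf f=(a_f,b_f,c_f)$. Give each triple $\mathbf t$ of the cell a coefficient $e(\mathbf t)$ as follows:
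\begin{itemize}
\item the data triples $i$ and $i+j^*$ get $1$, and the other data triples get $0$;
\item the pointer triples get the coordinates of $j^*$;
\item the switch triple gets $\mu=a_i+a_{i+j^*}$.
\end{itemize}
The \emph{reduced} triples are $\bar{\mathbf t}=\mathbf t+e(\mathbf t)\mathbf f$. The reduced version of $\mathbf f$ itself is zero. If the run ends in any other way, set $j^*$, $\mu$, $\mathbf f$ and $e$ to zero. Do the same for the last cell, which has no run of its own.

The \emph{header} of a cell consists of the first components of all its reduced triples, together with the reduced pointer $\bar\imath=i+c_fj^*$ and the reduced switch $\bar s=s+\mu c_f$. We need three facts.

First, the header and the states determine $e$. This holds because $\{\bar\imath,\bar\imath+j^*\}=\{i,i+j^*\}$ and $\mu=\bar a_{\bar\imath}+\bar a_{\bar\imath+j^*}$.

Second,
\begin{equation}
y_v=\bar c_v+\ind{\bar\imath=v}.
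\label{eq:y}
\end{equation}
Indeed, reduction changes both $c_v$ and $\ind{i=v}$ by $c_f\ind{v\in\{i,i+j^*\}}$.

Third, for $j\ne0$ we have $a_{i+j}=\bar a_{i+j}+\ind{j=j^*}a_f$. Substituting $i=\bar\imath+c_fj^*$ and $s=\bar s+\mu c_f$ gives
\begin{equation}
a_{i+j}+s=\gamma_j+\lambda_jc_f+\ind{j=j^*}a_f,
\label{eq:z}
\end{equation}
where $\gamma_j=\bar a_{\bar\imath+j}+\bar s$ and $\lambda_j=\bar a_{\bar\imath+j}+\bar a_{\bar\imath+j+j^*}+\mu$. Both are determined by the header and the states. The choice of $\mu$ makes $\lambda_{j^*}=0$.

We now adjust the next cell. User~2 receives at most once with each value of $u$. If it did so with indices $(j,u)$, put $\kappa_u=\lambda_j+\ind{j=j^*}$. For all other $u$ put $\kappa_u=0$; this includes the value of $u$ at a reception by user~1. Add $\kappa_u\mathbf f$ to data triple $u$ of the next cell, so that $\tilde y'_u=y'_u+\kappa_uc_f$. The next run works with the adjusted triples.

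By~\eqref{eq:X}, \eqref{eq:z} and $a_f+c_f=b_f$, a bit received with indices $(j,u)$ satisfies
\begin{equation}
X+\gamma_j=y_j+y'_u+\begin{cases}
a_f&\text{at user 1},\\
\ind{j=j^*}\,b_f&\text{at user 2},\\
(\lambda_j+\kappa_u)\,c_f&\text{at user 3}.
\end{cases}
\label{eq:rx}
\end{equation}
The last line uses $j\ne j^*$, which holds because $j$ advances after each reception by user~3. Thus each user's equations involve only its own component of the frozen triple.

Let $\mathcal E_k$ be the collection of linear forms $y_j+y'_u$ in the equations of user $k$, over all runs. The forms in $\mathcal E_1\cup\mathcal E_2$ are linearly independent. To see this, take any nonempty subset and a form in it from the latest run. Its variable $y'_u$ occurs in no other form of the subset. The forms in $\mathcal E_1\cup\mathcal E_3$ are independent by the same argument, applied to the variable $y_j$ in the earliest run.

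Let $G$ be the number of cells used and $F=|\mathcal E_1|$ the number of frozen triples. Triples outside the cells are called \emph{spare}.

\emph{Phase3: equations for users 2 and 3.}
Call a linear form \emph{innovative} if, for each of users 2 and 3, it lies outside the span of the forms credited to that user, unless this span is already the whole space. Such a form exists because no vector space is the union of two proper subspaces. It is chosen by a fixed rule that depends only on the past states.

Collect the components of the frozen triples in vectors $\mathbf a_F,\mathbf b_F,\mathbf c_F\in\F_2^F$. Take a new spare triple $(a,b,c)$ and an innovative form $\xi$ on $\F_2^F$. Repeat $a+\xi(\mathbf b_F)$ until it is received, and credit $\xi$ to the receiver.
\begin{itemize}
\item If user~2 receives, the reduced version of the spare triple is the triple itself. User~2 holds $\bar a+\xi(\mathbf b_F)$.
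\item If user~3 receives, the reduced version is $(a,b,c)+(\xi(\mathbf a_F),\xi(\mathbf b_F),\xi(\mathbf c_F))$. User~3 holds $\bar a+\xi(\mathbf c_F)$.
\end{itemize}
Continue until each of the two users has $F$ independent forms. Every unused spare triple is its own reduced version.

Let $\mathbf y$ be the vector of all $y_v$ from all cells and all $\bar c$ from spare triples. It has length $T-6G$. Credit user $k\in\{2,3\}$ with the forms $\mathcal E_1\cup\mathcal E_k$ on $\mathbf y$. For the rest of the phase, send innovative forms of $\mathbf y$ and credit each to the user that receives it.

\emph{Phase4: common information.}
Send the headers of all cells and the bits $\bar a$ of all spare triples. Omit the two bits of each frozen triple, which are zero after reduction. This takes $T+6G-2F$ slots. Next send the values of the $F$ forms in $\mathcal E_1$. Fill the remaining $n-T-6G+F$ slots with innovative forms of $\mathbf y$.

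\emph{Decoding.}
Each original triple equals its reduced version plus a sum of frozen triples. The coefficients $e$, $\kappa_u$ and $\xi$ in this sum are determined by the headers and the states. It therefore suffices for each user to learn its own component of all reduced and all frozen triples.

User~1 obtains every $\bar a$ from Phase4. It obtains $\mathbf a_F$ from~\eqref{eq:rx} and the values of $\mathcal E_1$. User~2 obtains $\mathbf b_F$ from Phase3, and then the values of $\mathcal E_2$ from~\eqref{eq:rx}. If its credited forms span the whole space, it obtains $\mathbf y$. By~\eqref{eq:y} it then knows every $\bar c$, and hence every $\bar b=\bar a+\bar c$. User~3 proceeds in the same way with $\mathbf c_F$ and $\mathcal E_3$.

\emph{Counting.}
It remains to check that, with probability tending to one, triples and slots do not run out and the credited forms span. These events depend only on the states.

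Apart from the last, the run lengths are i.i.d.\ copies of a variable $\tau$. Let $\sigma\le61$ be the number of fair coin tosses until one side has appeared $31$ times. Then $\Pr[\tau>t]=(1-\epsilon)^t\Pr[\sigma>t]$, so
\[
\E\tau\ge\E\big[\sigma-\epsilon\,\sigma(\sigma-1)/2\big]\ge(1-30\epsilon)\,\E\sigma\ge0.9\,\E\sigma .
\]
If $S$ is the number of heads minus tails at time $\sigma$, then $\sigma=62-|S|$. Wald's identity gives $\E S^2=\E\sigma<64$, so $\E|S|<8$. Hence $\E\sigma>54$ and $\E\tau>48.6$.

The following statements hold up to $o(n)$ terms, by the law of large numbers. Phase1 finishes in its slots. In Phase2 we have $G\le n/48.6$, $F=\epsilon n$ and $|\mathcal E_2|=|\mathcal E_3|=pn$. In Phase3 each of users 2 and 3 receives $pn-T/2>F$ bits. Of these, $F$ concern the frozen triples, and $2F$ spare triples are used in all. There are enough triples, and enough slots in Phase4, because
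\[
38G+2F<0.789\,n<T,\qquad T+6G<0.93\,n .
\]
Unless its span is already full, the number of independent forms on $\mathbf y$ credited to user $k\in\{2,3\}$ is
\[
(F+pn)+\big(pn-\tfrac T2-F\big)+(n-T-6G+F)=2n-\tfrac32T-6G .
\]
Since $R<4/5$, this exceeds the length $T-6G$ of $\mathbf y$ by a positive multiple of $n$. So both spans are full and all users decode. Letting $R\to4/5$ and using~\eqref{eq:outer} completes the proof.
\end{IEEEproof}

The users in~\eqref{eq:chan} are dependent, but the failure of linear codes does not rely on this.

\begin{corollary}[COF: independent users]
\label{cor:indep}
There is a three-user LPE-BC with one-bit packets and independent $N_1,N_2,N_3$ on which linear codes do not achieve the symmetric capacity with COF.
\end{corollary}
\begin{IEEEproof}
Take $\epsilon=1/300$. Let $P_\ell$ give the states $(1+\ell,1,1)$, $(1,1+2\ell,1)$ and $(1,1,1+2\ell)$ the probabilities $\epsilon/\ell$, $p/\ell$ and $p/\ell$. The remaining probability goes to $(1,1,1)$.

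Theorem~\ref{thm:lin} holds for $P_\ell$ with the same proof, since the second and third deliveries are $\ell$ times as large and $\ell$ times as rare. The symmetric rate $4/5$ is also achievable on $P_\ell$. A block of $\ell n$ slots has $n+o(n)$ states other than $(1,1,1)$. We run $\ell$ copies of Phases 1--3 on those slots, and give each copy $n$ slots of layer~1 for Phase4.

Let $P'_\ell$ be the product of the marginals of $P_\ell$. The two laws are at total variation distance at most $\ell^{-2}$. On either channel, common randomness can turn the true state into a virtual state with the other law, which differs from it with probability at most $\ell^{-2}$. Run a code on the virtual states. Afterward, resend on layer~1 the $2\ell+1$ bits of every slot in which the two states differed. Finally, fix the common randomness at a good value. This preserves linearity and lengthens the code by a factor $1+O(1/\ell)$.

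Hence on $P'_\ell$ the symmetric capacity is at least $4/5-O(1/\ell)$, while linear codes reach at most $(4-\epsilon)/(5-\epsilon)+O(1/\ell)$. Take $\ell$ large.
\end{IEEEproof}

\section{Gaussian Examples}
\label{sec:ex}

\paragraph*{Example~1 (blockage, any number of users)}
Let $h_k=B_k\sqrt{4^m-1}$, where $B_1,\ldots,B_\Ksf\in\{0,1\}$ are exchangeable. Let $r_j>0$ be the probability that at least one of $j$ given users has $B_k=1$. The associated LPE-BC is a single-layer erasure BC with $m$-bit packets. For $m$ above a threshold that depends only on $\Ksf$, its capacity region in bits is~\cite{Wang,GGT}
\begin{equation}
\sum_{j=1}^{\Ksf}\frac{R_{\pi(j)}}{r_j}\le m\qquad\text{for all permutations }\pi .
\label{eq:sym}
\end{equation}
By Theorem~\ref{thm:gap}, this is the Gaussian capacity region to within $1.78\,r_1$ bits per user. The Gaussian sum capacity $C_{\rm sum}$ satisfies
\[
-1.42\,\Ksf r_1\le C_{\rm sum}-\frac{m\Ksf}{\sum_j1/r_j}\le1.78\,\Ksf r_1 .
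\]
The total gap is thus proportional to the mean number of unblocked users.

The gains may also be multiplied by factors $g_k$ that are independent of the $B_k$, such as Rayleigh fading. Given any coupling of two state laws, the LPE-BC with states $\Nbf'$ emulates the one with states $\Nbf$ with deficits $\E[N_k-N'_k]^+$: let $J_k$ consist of the missing bits. Here $|N_k-mB_k|\le B_k(1+|\log|g_k||)$. So~\eqref{eq:sym} remains valid to within $r_1(2.78+\E|\log|g_k||)$ bits for user $k$.

\paragraph*{Example~2 (three fading levels)}
Let $h_k^2=4^{mN_k}-1$, with $\Nbf$ as in~\eqref{eq:chan} and $0<\epsilon\le1/300$. By Theorems~\ref{thm:gap} and~\ref{thm:ach}, the Gaussian symmetric capacity with COF satisfies
\[
\tfrac45m-1.42\le C_{\rm sym}\le\tfrac45m+1.78\qquad\text{for every integer }m\ge1 .
\]
By Theorem~\ref{thm:lin}, every linear code for the layered model falls short of $\frac45m$ by at least $\epsilon m/(25-5\epsilon)$ bits. The coefficient is small, about $1.3\times10^{-4}$ at $\epsilon=1/300$. The loss nevertheless grows without bound with the SNR, so the linear capacity of the layered model is not a constant-gap approximation of the Gaussian capacity.

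\section{Conclusions}
\label{sec:concl}
With feedback, independent noises and memoryless fading, the LPE-BC describes the real scalar fading Gaussian BC to within two bits per user, for any number of users and any fading law. This requires allowing all codes on the layered channel. Already with three users and three layers, there are channels whose symmetric capacity meets the outer bound of~\cite{LTD} and is reached only by nonlinear codes. Open problems include the symmetric capacity of~\eqref{eq:chan} for larger $\epsilon$, the largest gain that nonlinear codes can offer with three users, and the full three-user capacity region.

\end{document}
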